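# A Short Proof of Sure Screening for Interval-Valued Response via Counting Likelihoods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Absolute Distribution Difference Sure Independence Screening (ADD-SIS) selects binary predictors, such as skill words in job advertisements, for a response observed only through an interval. Zhong, Qian, Liu, Zhu, and Li (2023) base its sure screening theorem on the asymptotic normality of the nonparametric maximum likelihood estimator. This article gives a short, self-contained proof whose only probability inequalities are Markov's inequality and the union bound. When the interval endpoints lie in a fixed finite set, only polynomially many likelihood functions can occur, and a fixed wrong distribution has an exponentially small chance of beating the true one. We obtain both inequalities of the theorem at their original rates, with an explicit constant. Two conditions left implicit in the original statement are spelled out: censoring is noninformative within each predictor class, and every combination of class and endpoint has probability bounded away from zero. Examples show that the theorem is false if either condition is deleted.

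**KEYWORDS:** Feature screening; Hellinger affinity; Interval censoring; Method of types; Ultrahigh dimensionality

## 1. Introduction

Job advertisements are a rich source of information on what employers pay for skills, but they report salaries as ranges and contain a very large number of candidate skill words. Zhong et al. (2023) designed ADD-SIS for such data. It ranks each word by the area between two estimated salary distribution functions, one for the postings that contain the word and one for the others. Their Theorem 3.1 gives an exponential bound for the error in these areas and deduces the sure screening property in the sense of Fan and Lv (2008). Other procedures for interval-censored responses include those of Zhang et al. (2023) and Li et al. (n.d.), which use distance correlation and so concern different statistics.

A proof of the theorem faces two challenges. The first is that the nonparametric maximum likelihood estimator (NPMLE) of Turnbull (1976) has no closed form in general. Zhong et al. (2023) state that their proof rests on its asymptotic normality, due to Yu et al. (1998). Theirs is the only earlier proof of the theorem that we know of. Our comparison relies on that description, since we have not seen their supplement.

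The second challenge is uniformity. The number of predictors may be exponentially large, and each divides the sample into classes of random sizes. A normal limit alone does not give exponential bounds in this regime. Finite-sample bounds for maximum likelihood are usually obtained by covering the model with a net or with brackets, as in Wong and Shen (1995) and, recently, Nguyen and Ho (2026, Lemma 10).

In this article, we meet both challenges by counting. The likelihood function is determined by how often each possible interval is observed. The maximizers themselves therefore supply a list of polynomially many candidates, and Markov's inequality rules out each wrong one. Random class sizes disappear once an observation outside the class is regarded as censored to the whole real line. No consistency argument, Taylor expansion, information matrix, limit theorem, or approximating net is needed.

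The ingredients are classical. Markov's inequality for the square root of a likelihood ratio is the Bhattacharyya case of the bound of Chernoff (1952). Summing such bounds over a list of densities is familiar from Barron and Cover (1991). Counting frequency vectors is the method of types (Csiszár 1998). The factorization of the law of an observed interval expresses coarsening at random (Heitjan and Rubin 1991). Our contribution is to combine them into a complete elementary proof for ADD-SIS, and to identify two conditions that its statement cannot omit.

Section 2 fixes the model, and Section 3 states the results. Section 4 gives the two counterexamples, and Section 5 concludes. The whole proof appears in the Supplementary Materials, included after Section 5.

## 2. Data and Setups

### 2.1. Data

Let $(Y_i,Y_i^L,Y_i^U,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $(Y,Y^L,Y^U,\mathbf x)$, where $Y$ is a real response and $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}\in\{0,1\}^p$. Their law and the dimension $p$ may depend on $n$. As in Zhong et al. (2023), the distribution of $Y$ is unrestricted, and the possible values of the bounds $Y^L\le Y^U$ form a finite set
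$$
\mathcal A=\{y_1^*<\dots<y_L^*\},\qquad L\ge2 .
$$
We observe $\mathbf x_i$, the two bounds, and which of
$$
(-\infty,Y_i^L],\qquad (Y_i^L,Y_i^U],\qquad (Y_i^U,\infty)
$$
contains $Y_i$. Call that interval $J_i$.

### 2.2. Setups

Write $F_{+k}$ and $F_{-k}$ for the distributions of $Y$ given $X_k=1$ and $X_k=0$. For a distribution $G$, let $G(y)$ be its distribution function and $G(I)$ the mass it gives to an interval $I$. Put
$$
\|G-F\|=\max_{y\in\mathcal A}|G(y)-F(y)|.
$$

ADD-SIS fits the case 2 interval censoring model within each class of each predictor. In that model the bounds are independent of the response, so we assume the following.

**(C1)** For each $k$, the response $Y$ and the pair $(Y^L,Y^U)$ are conditionally independent given $X_k$.

Our bounds depend on the model through two quantities,
$$
m=\binom{L+2}{2},\qquad
\kappa=\min_{1\le k\le p,\ b\in\{0,1\},\ y\in\mathcal A}\Pr\big(X_k=b,\ y\in\{Y^L,Y^U\}\big).
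$$
For the asymptotic statement, $L$ is fixed and we also assume the following.

**(C2)** There is a constant $\kappa_0>0$ such that $\kappa\ge\kappa_0$ for all $n$.

For instance, suppose that the bounds have a fixed law and are independent of $(Y,\mathbf x)$. Then (C1) holds, and (C2) says exactly that the probabilities $\Pr(X_k=1)$ stay away from 0 and 1.

## 3. Statistical Methodology

### 3.1. The Dependence Statistic and Its Estimation

The Absolute Distribution Difference (ADD) of Zhong et al. (2023) is
$$
\omega_k=\sum_{j=2}^L\big|F_{+k}(y_j^*)-F_{-k}(y_j^*)\big|\,\frac{y_j^*-y_{j-1}^*}{y_L^*-y_1^*}. \tag{3.1}
$$
Let $\widehat F_{+k}$ and $\widehat F_{-k}$ be any maximizers, over distributions $G$, of the case 2 likelihoods
$$
\prod_{i:X_{ik}=1}G(J_i)\qquad\text{and}\qquad\prod_{i:X_{ik}=0}G(J_i),
$$
where an empty product equals 1. Maximizers exist because each likelihood is a polynomial on the compact set $0\le G(y_1^*)\le\dots\le G(y_L^*)\le1$.

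The estimator $\widehat\omega_k$ is given by (3.1) with $\widehat F_{\pm k}$ in place of $F_{\pm k}$, and with the set $\widetilde{\mathcal A}$ of observed bounds in place of $\mathcal A$. If $\widetilde{\mathcal A}$ is a single point, set $\widehat\omega_k=0$. The weights in (3.1) sum to one, so both $\omega_k$ and $\widehat\omega_k$ lie in $[0,1]$.

The screening theorem follows from one finite-sample inequality.

**Proposition 3.1.** *Assume (C1). For all $n\ge1$, $1\le k\le p$, $\varepsilon>0$, and either sign,*
$$
\Pr\big\{\|\widehat F_{\pm k}-F_{\pm k}\|\ge\varepsilon\big\}\le(n+1)^m\exp(-n\kappa\varepsilon^2/8). \tag{3.2}
$$

### 3.2. ADD Based Sure Independence Screening

Let $\mathcal D$ be the set of indices $k$ for which the conditional distribution of $Y$ given $\mathbf x$ depends on $X_k$, and let $s_n=|\mathcal D|$. ADD-SIS selects $\widehat{\mathcal D}=\{k:\widehat\omega_k\ge\gamma_n\}$. The two assumptions listed by Zhong et al. (2023) are as follows.

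**(A1)** For some constants $c>0$ and $0\le\tau<1/2$, every $k\in\mathcal D$ satisfies $\omega_k\ge2cn^{-\tau}$.

**(A2)** $\log p=o(n^{1-2\tau})$.

**Theorem 3.1.** *Let $L$ be fixed, and assume (C1), (C2), (A1), and (A2). Put $a=\kappa_0c^2/64$. There is an $n_0$, depending only on $L,\kappa_0,c,\tau$, such that for $n\ge n_0$,*
$$
\Pr\Big\{\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge cn^{-\tau}\Big\}\le p\,n^{\tau-1/2}\exp(-an^{1-2\tau}), \tag{3.3}
$$
*and, with $\gamma_n=cn^{-\tau}$,*
$$
\Pr\{\mathcal D\subseteq\widehat{\mathcal D}\}\ge1-s_n\,n^{\tau-1/2}\exp(-an^{1-2\tau}). \tag{3.4}
$$
*The right sides tend to 0 and 1, respectively.*

These are inequalities (3.7) and (3.8) of Zhong et al. (2023), for the same range of $\tau$ and $p$, with the implied constants equal to one.

**Remark.** First, the NPMLE need not be unique, and $F_{\pm k}$ may give zero or arbitrarily small mass to any interval. Second, the proof gives a bound for each $\widehat\omega_k$ at every sample size; see (S.3). Under (C1) and (A1), that bound yields $\Pr\{\mathcal D\subseteq\widehat{\mathcal D}\}\to1$ even when $L$ grows and $\kappa$ shrinks, provided that $\log p+L^2\log n=o(\kappa n^{1-2\tau})$.

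## 4. Two Examples

Conditions (C1) and (C2) are not printed in the original theorem. The following examples, which the proof does not use, show that neither can be deleted. Both have $p=1$ and $\tau=0$, so (A2) holds.

**Example 1. A rare word.** Let $(Y^L,Y^U)=(1,2)$ always, so that (C1) holds. Let $\Pr(X_1=1)=\pi_n$, where $1/n\le\pi_n\le1/2$ and $\pi_n\to0$. Given $X_1=0$, let $Y=3$. Given $X_1=1$, let $Y$ be uniform on $\{2,3\}$. Then $\kappa=\pi_n$ and $\omega_1=1/2$, so (A1) holds with $c=1/4$.

Suppose that exactly one observation has $X_{i1}=1$, and that its response is 3. Then every $J_i$ is $(2,\infty)$, both estimated distribution functions vanish at 2, and $\widehat\omega_1=0$. This event has probability
$$
\tfrac12n\pi_n(1-\pi_n)^{n-1}\ge\tfrac12e^{-2n\pi_n}=e^{-o(n)}.
$$
Hence (3.3) and (3.4) fail for every $a>0$, even with an additional constant factor. For $\pi_n=1/n$, the probability of missing the active predictor does not even tend to zero.

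**Example 2. Informative bounds within a class.** Let $X_1,B,C$ be independent fair Bernoulli variables. If $B=0$, let the bounds be $(1,2)$ and $Y=3+X_1$. If $B=1$, let the bounds be $(2,3)$ and $Y=3+C$. Then $\kappa=1/4$, so (C2) holds. Also $F_{\pm1}(2)=0$, $F_{+1}(3)=1/4$, and $F_{-1}(3)=3/4$. Thus $\omega_1=1/4$, and (A1) holds with $c=1/8$.

Replacing $Y$ by $3+C$ throughout leaves the observed data unchanged, since the observed interval is $(2,\infty)$ whenever $B=0$. The modified model satisfies (C1) and (C2), has no active predictor, and has ADD equal to zero. Theorem 3.1 applied to it gives $\widehat\omega_1\to0$ in probability. Hence (3.3) and (3.4) fail in the original model, although $Y$ is marginally independent of the bounds there.

## 5. Conclusion and Discussion

Under (C1) and (C2), the sure screening theorem for ADD-SIS needs no asymptotic theory for the NPMLE. It is enough that the estimator fits at least as well as the truth and that few likelihood functions are possible. The factor $(n+1)^m$ is crude, and we do not claim that the bound is informative at the sample sizes of the salary application. The finite set of endpoints is essential to the count, so continuously distributed bounds would need another argument.

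## Supplementary Materials

### S.1. Proof of Proposition 3.1

Fix $k$ and $b\in\{0,1\}$. Let $F$ be the distribution of $Y$ given $X_k=b$, and let $\widehat F$ be its estimator.

*Step 1. The likelihood.* If $X_{ik}=b$, let $\Pi_i$ be the partition of $\mathbb R$ into the nonempty intervals among $(-\infty,Y_i^L]$, $(Y_i^L,Y_i^U]$, and $(Y_i^U,\infty)$. Otherwise, let $\Pi_i=\{\mathbb R\}$. Let $Z_i$ be the cell of $\Pi_i$ that contains $Y_i$. The $Z_i$ are independent and identically distributed. They take values among the $m$ intervals $I=(u,v]\cap\mathbb R$ with $u<v$ in $\mathcal A\cup\{\pm\infty\}$. Since $G(\mathbb R)=1$, the estimator $\widehat F$ maximizes
$$
\mathcal L(G)=\prod_{i=1}^nG(Z_i).
$$

Put $w(I)=\Pr(I\in\Pi_1)$. For every such interval $I$, every distribution $G$, and every $y\in\mathcal A$,
$$
\Pr(Z_1=I)=w(I)F(I),\qquad
\sum_Iw(I)G(I)=1,\qquad
w\big((-\infty,y]\big)+w\big((y,\infty)\big)\ge\kappa. \tag{S.1}
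$$
The first relation is trivial for $I=\mathbb R$. For any other $I$ it follows from (C1), because $\{I\in\Pi_1\}$ is the intersection of $\{X_{1k}=b\}$ with an event determined by the bounds. The second is the expectation of the identity $\sum_{I\in\Pi_1}G(I)=1$. In the third, the two terms are $\Pr(X_k=b,Y^L=y)$ and $\Pr(X_k=b,Y^U=y)$.

*Step 2. One wrong distribution rarely beats the truth.* Fix $G$ with $|G(y)-F(y)|\ge\varepsilon$ for some $y\in\mathcal A$. For both $I=(-\infty,y]$ and $I=(y,\infty)$,
$$
\big|\sqrt{G(I)}-\sqrt{F(I)}\big|\ge\tfrac12|G(I)-F(I)|\ge\varepsilon/2 .
$$
By (S.1), $\mathcal L(F)>0$ almost surely. Apply Markov's inequality to $\sqrt{\mathcal L(G)/\mathcal L(F)}$, and use the three relations of (S.1) in turn:
$$
\begin{aligned}
\Pr\{\mathcal L(G)\ge\mathcal L(F)\}
&\le\Big\{\sum_Iw(I)\sqrt{F(I)G(I)}\Big\}^n\\
&=\Big\{1-\frac12\sum_Iw(I)\big(\sqrt{G(I)}-\sqrt{F(I)}\big)^2\Big\}^n\\
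&\le\exp(-n\kappa\varepsilon^2/8).
\end{aligned}\tag{S.2}
$$

*Step 3. Few distributions need to be checked.* The function $\mathcal L$ is determined by the number of times each of the $m$ intervals occurs among $Z_1,\dots,Z_n$. It is therefore one of at most $(n+1)^m$ functions. For each of these functions that has a maximizer $G$ with $\|G-F\|\ge\varepsilon$, choose one such maximizer. This gives a nonrandom list of at most $(n+1)^m$ distributions.

If $\|\widehat F-F\|\ge\varepsilon$, then some $G$ on the list maximizes the observed $\mathcal L$, and so $\mathcal L(G)\ge\mathcal L(F)$. Summing (S.2) over the list proves (3.2). ∎

### S.2. Proof of Theorem 3.1

Each $y\in\mathcal A$ is a bound of a given observation with probability at least $\kappa$, so $\Pr(\widetilde{\mathcal A}\ne\mathcal A)\le Le^{-n\kappa}$. When $\widetilde{\mathcal A}=\mathcal A$, the quantities $\widehat\omega_k$ and $\omega_k$ are averages with the same weights, and the triangle inequality gives
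$$
|\widehat\omega_k-\omega_k|\le\|\widehat F_{+k}-F_{+k}\|+\|\widehat F_{-k}-F_{-k}\|.
$$
For $0<t\le1$, Proposition 3.1 with $\varepsilon=t/2$ and the inequality $L\le(n+1)^m$ yield
$$
\Pr\{|\widehat\omega_k-\omega_k|\ge t\}
\le Le^{-n\kappa}+2(n+1)^me^{-n\kappa t^2/32}
\le3(n+1)^me^{-n\kappa t^2/32}. \tag{S.3}
$$
The final bound also holds for $t>1$, since the probability is then zero.

Take $t=cn^{-\tau}$. By (C2), the final bound is at most $3(n+1)^m\exp(-2an^{1-2\tau})$. Because $1-2\tau>0$, we have $3(n+1)^m\exp(-an^{1-2\tau})\le n^{\tau-1/2}$ for all $n\ge n_0(L,\kappa_0,c,\tau)$. For such $n$ and every $k$,
$$
\Pr\{|\widehat\omega_k-\omega_k|\ge cn^{-\tau}\}\le n^{\tau-1/2}\exp(-an^{1-2\tau}). \tag{S.4}
$$
Summing (S.4) over $1\le k\le p$ proves (3.3). If $k\in\mathcal D\setminus\widehat{\mathcal D}$, then (A1) gives $\omega_k-\widehat\omega_k>cn^{-\tau}$, so summing (S.4) over $k\in\mathcal D$ proves (3.4). The two limits follow from (A2) and $s_n\le p$. ∎

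## References

Barron, A. R., and Cover, T. M. (1991), "Minimum Complexity Density Estimation," *IEEE Transactions on Information Theory*, 37, 1034–1054.

Chernoff, H. (1952), "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations," *The Annals of Mathematical Statistics*, 23, 493–507.

Csiszár, I. (1998), "The Method of Types," *IEEE Transactions on Information Theory*, 44, 2505–2523.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Heitjan, D. F., and Rubin, D. B. (1991), "Ignorability and Coarse Data," *The Annals of Statistics*, 19, 2244–2253.

Li, H., Cao, Z., Sun, J., and Tang, N. (n.d.), "New Feature Screening Methods for Massive Interval-Censored Failure Time Data," *Statistica Sinica*, accepted manuscript, doi:10.5705/ss.202023.0309.

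Nguyen, V., and Ho, N. (2026), "The Geometry of Latent Recovery in Gaussian Admixture Models," arXiv:2612.03267.

Turnbull, B. W. (1976), "The Empirical Distribution Function with Arbitrarily Grouped, Censored and Truncated Data," *Journal of the Royal Statistical Society*, Series B, 38, 290–295.

Wong, W. H., and Shen, X. (1995), "Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs," *The Annals of Statistics*, 23, 339–362.

Yu, Q., Schick, A., Li, L., and Wong, G. Y. (1998), "Asymptotic Properties of the GMLE with Case 2 Interval-Censored Data," *Statistics & Probability Letters*, 37, 223–228.

Zhang, J., Du, M., Liu, Y., and Sun, J. (2023), "A New Model-Free Feature Screening Procedure for Ultrahigh-Dimensional Interval-Censored Failure Time Data," *Statistica Sinica*, 33, 1809–1830.

Zhong, W., Qian, C., Liu, W., Zhu, L., and Li, R. (2023), "Feature Screening for Interval-Valued Response with Application to Study Association between Posted Salary and Required Skills," *Journal of the American Statistical Association*, 118, 805–817.
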